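\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\H{\mathbb{H}}
\def\V{\mathbb{V}}
\def\W{\mathbb{W}}
\def\U{\mathbb{U}}
\def\X{\mathbb{X}}
\def\R{\mathbb{R}}
\def\D{\mathrm{D}}
\def\d{\,\mathrm{d}}
\def\eps{\varepsilon}

\begin{document}

\title[Verification and feedback synthesis for Leray--Hopf solutions]{Verification and Feedback Synthesis for Leray--Hopf Solutions of the Three-Dimensional Navier--Stokes and Convective Brinkman--Forchheimer Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

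\keywords{Navier--Stokes equations, convective Brinkman--Forchheimer equations, Leray--Hopf solutions, Hamilton--Jacobi--Bellman equation, verification theorem, feedback synthesis}
\subjclass[2020]{Primary 76D55, 49N35; Secondary 49L25, 35Q30, 49N70}

\begin{abstract}
We study enstrophy minimization, with controls $u$ in a bounded closed convex set, for the equations
$$\partial_sZ-\mu\Delta Z+(Z\cdot\nabla)Z+\alpha Z+\beta|Z|^{r-1}Z+\nabla\mathfrak p=f+u,\qquad\nabla\cdot Z=0,$$
on a torus or a smooth bounded domain of dimension two or three. Here $\mu>0$, $\alpha,\beta\geq0$, $r\geq1$, and $f$ is independent of time. The three-dimensional Navier--Stokes equations are included, and Leray--Hopf solutions are assumed to be neither regular nor unique. We prove that the value function is a supremum of classical subsolutions of the Hamilton--Jacobi--Bellman equation which are polynomials in time, the kinetic energy and finitely many Stokes modes. This gives a necessary and sufficient verification theorem and a feedback formula for all optimal controls. We then treat the closed loop, for the cost augmented by a suitable multiple of the defect in the energy inequality. The infimum of the costs that sampled strategies with full information can guarantee against all Leray--Hopf solutions equals the optimal cost against a least favourable causal selection of solutions. It is approached by memoryless laws that compare finitely many polynomials in finitely many measurements and tolerate small measurement errors. We also show that viscosity solutions in Sritharan's sense, as formulated by Gautam and Mohan, are not unique.
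\end{abstract}

\maketitle

\section{Introduction}
To control a viscous flow, one needs a rule that converts measurements into a force, and a way of deciding whether another rule could do better. When the state equation is well posed, dynamic programming supplies both through the Hamilton--Jacobi--Bellman (HJB) equation. In this article, we obtain both for flows which may be singular and nonunique.

Let $d\in\{2,3\}$, and let $\mathcal O$ be the torus $\mathbb T^d$ or a smooth bounded domain in $\R^d$ with the no-slip condition. For $0\leq t<T$, the controlled convective Brinkman--Forchheimer (CBF) equations are
\begin{equation}\label{CBF}
\left\{
\begin{aligned}
\partial_sZ-\mu\Delta Z+(Z\cdot\nabla)Z+\alpha Z+\beta|Z|^{r-1}Z+\nabla\mathfrak p&=f+u &&\text{in }(t,T)\times\mathcal O,\\
\nabla\cdot Z&=0&&\text{in }(t,T)\times\mathcal O,\\
Z(t)&=z&&\text{in }\mathcal O.
\end{aligned}\right.
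\end{equation}
We allow all $\mu>0$, $\alpha,\beta\geq0$ and $r\geq1$, so that $\alpha=\beta=0$ gives the Navier--Stokes equations (NSE). The datum $z$ and the time-independent force $f$ lie in the space $\H$ of solenoidal $L^2$ fields, whose norm is $\|\cdot\|$. The control takes values in a nonempty bounded closed convex set $\U\subset\H$, for example a ball, or a ball in the span of finitely many actuators. These hypotheses hold throughout. As in Gautam and Mohan \cite{GM}, the cost is
\begin{equation}\label{cost}
\Upsilon(Z,u)=\frac12\int_t^T\big[\|\nabla Z\|^2+\|u\|^2\big]\d s+\frac12\|Z(T)\|^2.
\end{equation}
The value $\mathcal V(t,z)$ is the minimum of \eqref{cost} over all controls and all corresponding Leray--Hopf solutions. Two situations should be kept in mind.
\begin{itemize}
\item \textbf{The well-posed case.} If $d=2$, or if $d=3$, $\beta>0$ and either $r>3$ or $r=3$ with $2\beta\mu\geq1$, weak solutions are unique and satisfy the energy equality \cite{GM1,Te}.
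\item \textbf{Weak or absent damping in three dimensions.} No such theory is available for $r<3$ or $\beta=0$. Leray--Hopf solutions of the NSE are nonunique for certain forces in $L^1_tL^2_x$ \cite{ABC}. Recent preprints, beginning with one by OpenAI, construct blow-up under a smooth force (see \cite{LR}). We do not use these results.
\end{itemize}

\subsection{Dynamic programming for NSE and related models}
Sritharan \cite{Sr} introduced dynamic programming for the 2D NSE, and Gozzi, Sritharan and \'Swi\k{e}ch \cite{GSS} proved that the HJB equation is well posed with a suitable class of test functions. Gautam and Mohan extended this theory to the CBF equations \cite{GM2}. In \cite{GM}, they derive the maximum principle and express an optimal control through an element of the superdifferential of $\mathcal V$. They work on the torus in the well-posed case, with $r\leq5$ if $d=3$, and they identify the lack of global regularity as the obstacle to verification and feedback results for the 3D NSE. For the 3D NSE, optimal feedback laws are known near a steady state \cite{BK} and, for certain classes of solutions, in the presence of noise \cite{Ma}.

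\subsubsection{Smooth subsolutions and differential games}
In finite dimensions, Vinter \cite{Vi} proved that the optimal cost is the supremum of the bounds given by smooth subsolutions, and polynomial subsolutions are used in \cite{LHPT}. For evolution equations, Chhatoi, Henrion, Marx and Seguin \cite{CHMS} proved that the associated linear relaxation has no gap under quasi-dissipativity, an assumption which implies uniqueness. Rosa and Temam \cite{RT} obtained sharp bounds of this type for time averages of the uncontrolled 2D NSE, and possibly nonsharp ones for Leray--Hopf solutions in 3D. Polynomials in finitely many modes and the energy, monotone in the energy variable, were introduced by Goulart and Chernyshenko \cite{GC} as a sufficient test for stability; see also \cite{FGC}.

Sampled feedback and nonanticipating responses are standard in differential games \cite{KS,EK}. Kryazhimskii \cite{Kr} studied such games for ordinary differential equations without a Lipschitz condition.

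\subsection{Difficulties, approach and main contributions}
The arguments of \cite{GM,GSS,Sr} compare neighbouring solutions, by continuous dependence or by linearization. Neither tool is available along a singular solution. There is also a conceptual difficulty: the definition of $\mathcal V$ lets the controller choose the solution as well as the force, whereas a feedback law must work for whichever solution occurs. Our results are as follows.

\vskip 2mm\noindent
\textbf{Verification (Theorem \ref{verif}).} Let $w_j$ be the Stokes eigenfunctions. For every $z\in\H$,
$$\mathcal V(t,z)=\sup_\phi\phi(t,z),\qquad\phi(s,y)=\Phi\big(s,\|y\|^2,(y,w_1),\dots,(y,w_N)\big),$$
where $N$ is arbitrary, $\Phi$ is a polynomial nonincreasing in the energy variable, and $\phi$ is a classical subsolution of the HJB equation. Thus a pair is optimal if and only if such polynomials certify its cost to every accuracy. Along any maximizing sequence $\phi_n$, every optimal pair satisfies
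$$u=\lim_{n\to\infty}\operatorname{Proj}_{\U}\big(-\mathcal D\phi_n(\cdot,Z(\cdot))\big)\quad\text{in }L^2(t,T;\H).$$

\vskip 2mm\noindent
\textbf{Feedback synthesis (Theorem \ref{synth}).} Fix $\kappa\geq\max\{\frac12,\frac1{4\mu}\}$, and let $\Upsilon^+$ be $\Upsilon$ plus $\kappa$ times the defect in the energy inequality. Then
\begin{equation}\label{minimax}
\inf_{K}\ \sup_{(Z,u)\text{ obeying }K}\Upsilon^+(Z,u)=\max_S\ \inf_u\Upsilon^+(S[u],u)=:\mathcal V^+(t,z).
\end{equation}
Here $K$ ranges over the sampled strategies that know the whole past of the flow, and $S$ over the causal selections of Leray--Hopf solutions. The infimum is unchanged if $K$ only reads the energy and finitely many modes at finitely many times, and then picks the least of finitely many polynomials. Continuous state feedback cannot do better. Moreover, $\mathcal V^+=\mathcal V$ whenever some optimal control has a unique solution and this solution satisfies the energy equality.

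\vskip 2mm
Both theorems rest on one construction. We let the energy and $N$ modes evolve at the rates that \eqref{CBF} assigns to a freely chosen field $y$, and we penalize their distance from the energy and modes of $y$. The dynamics of this finite-dimensional problem does not depend on its state. Its value is therefore Lipschitz in the state and can be smoothed, without any stability estimate for \eqref{CBF}. As $N$ and the penalty grow, almost minimizers converge to Leray--Hopf solutions. The penalization is related to Clarke's decoupling principle \cite{Cl}. Treating the energy as a separate state variable is familiar from semiflow selection \cite{BFH}.

\subsection{Significance and scope of the results}
\noindent\textbf{Three-dimensional NSE.} The theorems require no regularity, uniqueness or smallness. To our knowledge, they are the first necessary and sufficient verification theorem and the first nearly optimal feedback synthesis for the deterministic 3D NSE with arbitrary finite-energy data.

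\vskip 2mm\noindent
\textbf{The setting of \cite{GM}.} Here we add a complete test for optimality and a closed-loop law that is nearly optimal, uniformly on compact sets of data. For $z\in\V$, polynomials in $N$ modes verify the optimal cost up to $O(N^{-1/d})$ (Proposition \ref{rate}). We also answer negatively the uniqueness question of \cite[Subsection 5.1]{GM}, attributed there to Sritharan (Proposition \ref{nonuniq}).

\vskip 2mm\noindent
\textbf{Limitations.} We give no bound on the degrees of the polynomials, and the closed-loop laws are optimal up to an arbitrary $\eps>0$. We do not decide whether $\mathcal V=\mathcal V^+$ always holds for the 3D NSE.

\subsection{Organization of the article}
Section \ref{sec2} fixes the notation. Section \ref{sec3} proves a compactness lemma and a chain rule. The control problem and the uniqueness question are discussed in Section \ref{sec4}, and polynomial subsolutions are constructed in Section \ref{sec5}. The two main theorems are proved in Sections \ref{sec6} and \ref{sec7}.

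\section{Functional framework}\label{sec2}
\subsection{Function spaces}
The spaces $\H$ and $\V$ are the closures in $L^2$ and $H^1$ of the smooth solenoidal fields, taken with compact support if $\mathcal O$ has a boundary. No zero mean condition is imposed on the torus. We write $(\cdot,\cdot)$ for the inner product of $\H$, and set $\|y\|_\V^2=\|y\|^2+\|\nabla y\|^2$ and $\W=\V\cap L^{r+1}$. If $\beta=0$, we take $r=1$.

\subsection{Operators}
The Stokes operator $\mathcal A$ has an orthonormal basis of eigenfunctions $w_j\in C^\infty(\overline{\mathcal O})$, $j\geq1$, with eigenvalues $0\leq\lambda_1\leq\lambda_2\leq\dots\to\infty$. Let $P_N$ be the orthogonal projection onto the span of $w_1,\dots,w_N$. For $y,w\in\W$, put
$$\langle\mathfrak B(y),w\rangle=\int_{\mathcal O}(y\cdot\nabla)y\cdot w=-\int_{\mathcal O}(y\cdot\nabla)w\cdot y,\qquad\langle\mathfrak C(y),w\rangle=\int_{\mathcal O}|y|^{r-1}y\cdot w,$$
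and
$$\mathcal N(y)=\mu\mathcal Ay+\mathfrak B(y)+\alpha y+\beta\mathfrak C(y)-f,\qquad\mathcal E(y)=\mu\|\nabla y\|^2+\alpha\|y\|^2+\beta\|y\|_{L^{r+1}}^{r+1}.$$
Then \eqref{CBF} reads $Z'=u-\mathcal N(Z)$. The formal rates of change of $\|Z\|^2$ and $(Z,w_j)$ are
\begin{align*}
G_0(y,u)&=2\langle u-\mathcal N(y),y\rangle=-2\mathcal E(y)+2(f+u,y),\\
G_j(y,u)&=\langle u-\mathcal N(y),w_j\rangle,\qquad j\geq1.
\end{align*}
With $M=\|f\|+\sup_{u\in\U}\|u\|$, we have, for $y\in\W$ and $u\in\U$,
\begin{align}
G_0(y,u)&\leq-2\mathcal E(y)+M(1+\|y\|^2),\label{G0}\\
|G_j(y,u)|&\leq C_j\big(1+\|y\|^2+\beta\|y\|^r_{L^{r+1}}\big),\qquad j\geq1,\label{Gj}\\
|G_j(y,u)|&\leq C_j\big(1+\|y\|^2+\mathcal E(y)\big),\qquad j\geq0.\label{Gall}
\end{align}

\subsection{The extended state space}
Let
$$\X=\{(e,y)\in\R\times\H:\|y\|^2\leq e\},\qquad\X_\rho=\{(e,y)\in\X:e\leq\rho^2\}.$$
A point $x=(e,y)$ has coordinates $\pi^0x=e$ and $\pi^jx=(y,w_j)$, $j\geq1$. We use the metric $\sum_{j\geq0}2^{-j}|\pi^jx-\pi^jx'|$. Convergence in $\X$ means convergence of $e$ and weak convergence of $y$, so each $\X_\rho$ is compact. It is also convex. The map $y\mapsto\hat y=(\|y\|^2,y)$ is continuous from $\H$ to $\X$. We put $\pi_N=(\pi^0,\dots,\pi^N)$ and $G^N=(G_0,\dots,G_N)$.

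A smooth function $\Phi(s,\xi)$ of $s$ and $\xi\in\R^{N+1}$ is regarded as a function of $(s,x)$ through $\xi=\pi_Nx$. If it is a polynomial, we call it a \emph{polynomial in $N$ modes}. We write $\partial_e$ for the derivative in $\xi^0$, and define
$$\mathcal L^u\Phi(s,y)=\partial_s\Phi(s,\hat y)+\nabla_\xi\Phi(s,\hat y)\cdot G^N(y,u),\qquad y\in\W,\ u\in\U.$$
Errors will be absorbed by the polynomial $\Theta(s,e)=(1+T-s)^{q}(1+e)$, where $q\geq(M+1)(1+T)$ is a fixed integer. By \eqref{G0}, for $s\in[0,T]$ and $e\geq0$,
\begin{equation}\label{Theta}
\Theta\geq1+e,\qquad\partial_e\Theta\geq1,\qquad\mathcal L^u\Theta(s,y)\leq-(1+\mathcal E(y)).
\end{equation}

\section{Abstract formulation and auxiliary results}\label{sec3}
Let $I=[t_0,t_1]\subset[0,T]$ with $t_0<t_1$. A \emph{control} is a measurable map $u:I\to\U$.

\begin{definition}
A \emph{weak solution} with control $u$ is a weakly continuous map $Z:I\to\H$, belonging to $L^2(I;\V)\cap L^{r+1}(I\times\mathcal O)$, such that
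\begin{equation}\label{weak}
(Z(s),w_j)=(Z(t_0),w_j)+\int_{t_0}^sG_j(Z,u)\d\tau,\qquad s\in I,\ j\geq1.
\end{equation}
It is a \emph{Leray--Hopf solution} if, for $s=t_0$ and for almost every $s\in I$,
\begin{equation}\label{EI}
\|Z(s')\|^2\leq\|Z(s)\|^2+\int_s^{s'}G_0(Z,u)\d\tau\quad\text{for all }s'\in[s,t_1].
\end{equation}
\end{definition}

The restriction of a Leray--Hopf solution to a subinterval need not satisfy \eqref{EI} at its left endpoint. The following notion avoids this problem.

\begin{definition}
A \emph{trajectory} with control $u$ is a map $x=(E,Z):I\to\X$ such that $Z$ is a weak solution, $E=\|Z\|^2$ almost everywhere, and
$$\theta(s):=E(t_0)-E(s)+\int_{t_0}^sG_0(Z,u)\d\tau$$
is nondecreasing on $I$.
\end{definition}

Trajectories can be restricted and concatenated, and they remain trajectories if $E(t_0)$ is increased. If $x(t_0)=\hat z$, then $Z$ is a Leray--Hopf solution. Conversely, let $Z$ be a Leray--Hopf solution. The function $\|Z(s)\|^2-\int_{t_0}^sG_0$ is nonincreasing on the set of times at which \eqref{EI} holds. Hence
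\begin{equation}\label{EZ}
E_Z(t_0)=\|Z(t_0)\|^2,\qquad E_Z(s)=\operatorname*{ess\,lim}_{\tau\uparrow s}\|Z(\tau)\|^2\quad(s>t_0)
\end{equation}
is well defined, and $(E_Z,Z)$ is a trajectory. By \eqref{G0} and Gr\"onwall's inequality, every trajectory satisfies
\begin{equation}\label{apriori}
1+E(s)\leq\exp(MT)(1+E(t_0)).
\end{equation}

The next lemma applies to fields $y_n$ which need not solve any equation.

\begin{lemma}\label{compact}
For each $n$, let $x_n,x_n'\in\X_\rho$, let $u_n$ be a control, and let $\theta_n$ be nondecreasing on $I$ with $\theta_n(t_0)=0$. Let $y_n:I\to\W$ be measurable, with $\|y_n\|\leq\rho$ and $\mathcal E(y_n)\in L^1(I)$. Put
$$\xi_n^j(s)=\pi^jx_n+\int_{t_0}^sG_j(y_n,u_n)\d\tau-\delta_{j0}\theta_n(s),$$
and assume that, for every $j\geq0$,
\begin{equation}\label{match}
\int_I|\xi_n^j-\pi^j\hat y_n|\d s+|\xi_n^j(t_1)-\pi^jx_n'|\to0.
\end{equation}
Then there is a trajectory $x=(E,Z)$ with a control $u$ such that, along a subsequence,
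\begin{enumerate}
\item[(i)] $x_n\to x(t_0)$, $x_n'\to x(t_1)$, and $\xi^j_n\to(Z,w_j)$ uniformly for each $j\geq1$;
\item[(ii)] $u_n\rightharpoonup u$ and $y_n\to Z$ in $L^2(I;\H)$;
\item[(iii)] $y_n\rightharpoonup Z$ in $L^2(I;\V)$ and in $L^{r+1}(I\times\mathcal O)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We pass to subsequences freely. We may assume that $x_n$ and $x_n'$ converge and that $u_n\rightharpoonup u$. Since $\U$ is closed and convex, $u$ is a control. The nondecreasing functions
\begin{equation}\label{Dn}
D_n(s):=\theta_n(s)+2\int_{t_0}^s\mathcal E(y_n)\d\tau=\pi^0x_n-\xi_n^0(s)+2\int_{t_0}^s(f+u_n,y_n)\d\tau
\end{equation}
are uniformly bounded, because $\xi_n^0(t_1)$ is bounded by \eqref{match}. Thus $y_n$ is bounded in the spaces of (iii).

\vskip 2mm\noindent\textbf{Step I:} \emph{The velocity.}
For $j\geq1$, \eqref{Gj} bounds the derivative of $\xi_n^j$ in $L^{(r+1)/r}(I)$. By the Arzel\`a--Ascoli theorem, $\xi_n^j\to a_j$ uniformly. By \eqref{match} and boundedness, $(y_n,w_j)\to a_j$ in $L^2(I)$. In particular, $\sum_{j\leq N}a_j^2\leq\rho^2$ almost everywhere, hence everywhere. So $Z=\sum_ja_jw_j$ is weakly continuous. The tail estimate $\int_I\|y_n-P_Ny_n\|^2\leq C/(1+\lambda_{N+1})$ now gives (ii), and (iii) follows.

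Consequently $y_n\otimes y_n\to Z\otimes Z$ in $L^1(I\times\mathcal O)$. The fields $|y_n|^{r-1}y_n$ converge in measure and are bounded in $L^{(r+1)/r}$, so they converge in $L^1$. Passing to the limit in the definition of $\xi_n^j$ gives \eqref{weak}.

\vskip 2mm\noindent\textbf{Step II:} \emph{The energy.}
By Helly's theorem, $D_n\to D$ pointwise. The last integral in \eqref{Dn} converges by (ii), so $\xi_n^0$ converges pointwise to a function $E$. By \eqref{match} and (ii), $E=\|Z\|^2$ almost everywhere. Weak lower semicontinuity gives $D(s')-D(s)\geq2\int_s^{s'}\mathcal E(Z)$ for $s<s'$. Therefore $\theta=D-2\int_{t_0}^{\cdot}\mathcal E(Z)$ is nondecreasing.

For $s<t_1$, choose $s_k\downarrow s$ with $E(s_k)=\|Z(s_k)\|^2$. Then $E(s)\geq\lim E(s_k)\geq\|Z(s)\|^2$. Finally, $(E(t_1),Z(t_1))=\lim x_n'\in\X$ by \eqref{match}. Thus $(E,Z)$ is a trajectory and (i) holds.
\end{proof}

The lemma applies to any sequence of trajectories with bounded initial states, by \eqref{apriori}, since the errors in \eqref{match} then vanish. It also applies to Galerkin approximations, whose errors vanish for $j\leq n$. Hence a trajectory exists for every control and every initial state in $\X$.

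\begin{lemma}\label{chain}
Let $\Phi$ be a polynomial in $N$ modes with $\partial_e\Phi\leq0$ on $I\times\X_\rho$. Every trajectory with values in $\X_\rho$ satisfies
$$\Phi(t_1,x(t_1))-\Phi(t_0,x(t_0))\geq\int_I\mathcal L^{u(s)}\Phi(s,Z(s))\d s.$$
\end{lemma}

\begin{proof}
Write $\pi_Nx(s)=\zeta(s)-\theta(s)\mathbf e_0$, where $\mathbf e_0=(1,0,\dots,0)$ and $\zeta$ is absolutely continuous with $\zeta'=G^N(Z,u)$. Put $F(s)=\Phi(s,x(s))$. For $s<s'$, integrate the gradient of $\Phi$ along the segment from $(s,x(s))$ to $(s',x(s'))$, which lies in $I\times\X_\rho$. The contribution of $\theta$ is nonnegative, so
$$F(s')-F(s)\geq-C\int_s^{s'}(1+|\zeta'|)\d\tau.$$
Thus $F$ is the sum of a nondecreasing function and an absolutely continuous one, and $F(t_1)-F(t_0)\geq\int_IF'$. For almost every $s$, we have $x(s)=\hat Z(s)$ and $F'=\mathcal L^u\Phi-\theta'\partial_e\Phi\geq\mathcal L^u\Phi$.
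\end{proof}

\section{The control problem and the Hamilton--Jacobi--Bellman equation}\label{sec4}
Fix $t\in[0,T)$, and let $\mathscr U$ be the set of controls on $[t,T]$. An \emph{admissible pair} $(Z,u)$ for $(t,z)$ consists of $u\in\mathscr U$ and a corresponding Leray--Hopf solution with $Z(t)=z$. Put $L(y,u)=\frac12\|\nabla y\|^2+\frac12\|u\|^2$. The HJB equation for $\mathcal V$ is
\begin{equation}\label{HJB}
\mathcal V_s-\mathcal F(y,\mathcal D\mathcal V)=0,\qquad\mathcal V(T,y)=\tfrac12\|y\|^2,
\end{equation}
where $\mathcal D$ is the gradient in $\H$ and
$$\mathcal F(y,p)=\sup_{u\in\U}\widetilde{\mathcal F}(y,p,u),\qquad\widetilde{\mathcal F}(y,p,u)=\langle\mathcal N(y)-u,p\rangle-L(y,u).$$
The supremum is attained at $\sigma(p)=\operatorname{Proj}_\U(-p)$. The variational inequality for the projection gives
\begin{equation}\label{gap}
\mathcal F(y,p)-\widetilde{\mathcal F}(y,p,u)=\tfrac12\|u+p\|^2-\tfrac12\|\sigma(p)+p\|^2\geq\tfrac12\|u-\sigma(p)\|^2,\qquad u\in\U.
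\end{equation}
If $\Phi$ is a polynomial in $N$ modes and $\phi(s,y)=\Phi(s,\hat y)$, then $\mathcal D\phi=2(\partial_e\Phi)y+\sum_{j=1}^N(\partial_{\xi^j}\Phi)w_j$. Hence
\begin{equation}\label{LF}
\mathcal L^u\Phi(s,y)+L(y,u)=\phi_s(s,y)-\widetilde{\mathcal F}(y,\mathcal D\phi(s,y),u),\qquad y\in\W.
\end{equation}

\begin{definition}\label{VP}
We call $\phi(s,y)=\Phi(s,\hat y)$ a \emph{verification polynomial} on $[t,T]$ if $\Phi$ is a polynomial in finitely many modes and
\begin{enumerate}
\item[(V1)] $\partial_e\Phi\leq0$ on $[t,T]\times\X$;
\item[(V2)] $-\phi_s+\mathcal F(y,\mathcal D\phi)\leq0$ on $[t,T]\times\W$;
\item[(V3)] $\phi(T,y)\leq\frac12\|y\|^2$ on $\H$.
\end{enumerate}
\end{definition}

For the closed loop, we fix $\kappa\geq\max\{\frac12,\frac1{4\mu}\}$ and also charge for the energy lost in \eqref{EI}:
\begin{equation}\label{costplus}
\Upsilon^+(Z,u)=\Upsilon(Z,u)+\kappa\Big[\|z\|^2-\|Z(T)\|^2+\int_t^TG_0(Z,u)\d s\Big].
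\end{equation}
The bracket is nonnegative, and it vanishes when the energy equality holds. For $\mu\leq\frac12$, the choice $\kappa=\frac1{4\mu}$ charges this loss at the rate at which \eqref{cost} charges viscous dissipation. With $L^+=L+\kappa G_0$,
\begin{equation}\label{costplus2}
\Upsilon^+(Z,u)=\kappa\|z\|^2+\int_t^TL^+(Z,u)\d s-\big(\kappa-\tfrac12\big)\|Z(T)\|^2.
\end{equation}

\begin{remark}\label{semi}
Under the convergences of Lemma \ref{compact}, $\int_IL(Z,u)\leq\liminf\int_IL(y_n,u_n)$. In $L^+$, the coefficients of $\|\nabla y\|^2$ and $\|y\|_{L^{r+1}}^{r+1}$ are nonpositive. So if $u_n\to u$ strongly, we also have $\int_IL^+(Z,u)\geq\limsup\int_IL^+(y_n,u_n)$. By \eqref{costplus2}, $\Upsilon^+$ is then upper semicontinuous along admissible pairs for a fixed $(t,z)$.
\end{remark}

\subsection{Nonuniqueness of viscosity solutions}
In \cite[Definitions 5.3 and 5.4]{GM}, a test function of class $\mathscr D$ is a locally Lipschitz $\phi:[0,T]\times\H\to\R$ whose derivative $(\phi_s,\mathcal D\phi)$ is locally Lipschitz from $[0,T]\times\V$ to $\R\times\V$. A function $v$ is a viscosity solution if $-\phi_s+\mathcal F(y,\mathcal D\phi)$ is nonpositive at each local maximum, and nonnegative at each local minimum, of $v-\phi$ that lies in $(0,T)\times\D(\mathcal A)$. Whether this determines the solution is recorded as open in \cite[Subsection 5.1]{GM}. It does not, because the conditions can hold vacuously.

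\begin{proposition}\label{nonuniq}
Problem \eqref{HJB} has a continuum of viscosity solutions in this sense which are locally Lipschitz on $[0,T]\times\H$, and Lipschitz for the $\V^*$-norm on bounded subsets of $\V$.
\end{proposition}

\begin{proof}
Choose $j_1<j_2<\cdots$ with $\Lambda_k:=1+\lambda_{j_k}\geq16^k$. For $c\neq0$, let
$$v_c(s,y)=\tfrac12\|y\|^2+c(T-s)\sum_{k\geq1}(-1)^k\Lambda_k^{-3/4}|y_k|,\qquad y_k=(y,w_{j_k}).$$
Since $|y_k|\leq\Lambda_k^{1/2}\|y\|_{\V^*}$, the series is Lipschitz for the $\V^*$-norm. Thus $v_c$ has the stated regularity and terminal value.

Let $\phi\in\mathscr D$, $s\in(0,T)$ and $y\in\D(\mathcal A)$. Put $\tau_k=2|y_k|+\Lambda_k^{-2}$ and $h_k=\tau_kw_{j_k}$. Then $\Lambda_k\tau_k\to0$, that is, $h_k\to0$ in $\D(\mathcal A)$. Write $\Delta_k\psi=\psi(s,y+h_k)+\psi(s,y-h_k)-2\psi(s,y)$. For large $k$,
$$|\Delta_k\phi|\leq\int_0^1\big|\big(\mathcal D\phi(s,y+\eta h_k)-\mathcal D\phi(s,y-\eta h_k),h_k\big)\big|\d\eta\leq C\|h_k\|_\V\|h_k\|_{\V^*}=C\tau_k^2.$$
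On the other hand,
$$\Delta_kv_c=\tau_k^2+c(T-s)(-1)^k\Lambda_k^{-3/4}(2\tau_k-2|y_k|).$$
Here $2\tau_k-2|y_k|\geq\tau_k$ and $\Lambda_k^{-3/4}/\tau_k\to\infty$. So $\Delta_k(v_c-\phi)$ takes both signs infinitely often, and $(s,y)$ is not a local extremum of $v_c-\phi$. Every $v_c$ is therefore a viscosity solution.
\end{proof}

Verification polynomials belong to $\mathscr D$. Theorem \ref{verif} will show that this class does determine $\mathcal V$ when its members are used as subsolutions.

\section{Construction of polynomial subsolutions}\label{sec5}
In this section, $I=[t_0,t_1]$, the function $g:\X\to\R$ is lower semicontinuous, and
$$(\U',\ell)=(\U,L)\qquad\text{or}\qquad(\U',\ell)=(\{v\},-L^+)\ \text{ for some }v\in\U.$$
The first choice is used in Section \ref{sec6} and the second in Section \ref{sec7}. In both cases,
\begin{equation}\label{ell}
-C_\rho\leq\ell(y,u)\leq C_\rho(1+\mathcal E(y)),\qquad y\in\W_\rho:=\{y\in\W:\|y\|\leq\rho\},\ u\in\U'.
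\end{equation}
For $x_0\in\X$, define
\begin{equation}\label{J}
\mathcal J(x_0)=\inf\Big\{\int_I\ell(Z,u)\d s+g(x(t_1))\Big\},
\end{equation}
where the infimum is over all $\U'$-valued controls and their trajectories with $x(t_0)=x_0$. By \eqref{apriori} and \eqref{ell}, $\mathcal J$ is finite. By Lemma \ref{compact} and Remark \ref{semi}, the infimum is attained and $\mathcal J$ is lower semicontinuous. In particular, optimal pairs for \eqref{cost} exist and $\mathcal V(t,\cdot)$ is lower semicontinuous on $\H$.

Fix $\rho>0$. A polynomial $\Phi$ in finitely many modes is a \emph{subsolution on $\X_\rho$} if
\begin{equation}\label{sub}
\begin{gathered}
\partial_e\Phi\leq0\ \text{ on }I\times\X_\rho,\qquad\Phi(t_1,\cdot)<g\ \text{ on }\X_\rho,\\
\mathcal L^u\Phi(s,y)+\ell(y,u)\geq0\ \text{ for }(s,y,u)\in I\times\W_\rho\times\U'.
\end{gathered}
\end{equation}

\subsection{A decoupled finite-dimensional problem}
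Let $N,n\geq1$, $s\in I$ and $\xi\in\R^{N+1}$. An \emph{auxiliary control} consists of a step function $(y,u,\vartheta):[s,t_1]\to\W_\rho\times\U'\times[0,\infty)$ and a point $x'\in\X_\rho$. Its path is
$$\xi(\tau)=\xi+\int_s^\tau\big[G^N(y,u)-\vartheta\mathbf e_0\big]\d\tau'.$$
We set
\begin{equation}\label{Gamma}
\Gamma_{N,n}(s,\xi)=\inf\Big\{\int_s^{t_1}\big[\ell(y,u)+n|\xi(\tau)-\pi_N\hat y(\tau)|\big]\d\tau+g(x')+n|\xi(t_1)-\pi_Nx'|\Big\},
\end{equation}
the infimum being over all auxiliary controls. It is finite by \eqref{ell} and the compactness of $\X_\rho$.

\begin{lemma}\label{smooth}
For all $N,n\geq1$ and $\delta>0$, there is a subsolution $\Phi$ on $\X_\rho$, in $N$ modes, with $\Phi(t_0,x)\geq\Gamma_{N,n}(t_0,\pi_Nx)-\delta$ for all $x\in\X_\rho$.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma_{N,n}$. Constants may depend on $N,n,\rho$, but not on the parameter $\eps$ below.

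\vskip 2mm\noindent\textbf{Step I:} \emph{Properties of $\Gamma$.}
Changing $\xi$ translates the whole path. Hence $\Gamma(s,\cdot)$ is Lipschitz with constant $n(1+T)$. Use a constant triple $(y,u,\vartheta)$ on $[s,s+h]$, followed by an arbitrary auxiliary control. With $b=G^N(y,u)-\vartheta\mathbf e_0$, this gives
\begin{equation}\label{DP}
\Gamma(s,\xi)\leq\Gamma(s+h,\xi+hb)+h\big[\ell(y,u)+n|\xi-\pi_N\hat y|\big]+n|b|h^2.
\end{equation}
Taking $y=0$ and $\vartheta=0$, we obtain, for $\xi$ in a bounded set,
\begin{equation}\label{time}
\Gamma(s,\xi)\leq\Gamma(s+h,\xi)+Ch.
\end{equation}
Thus $\Gamma$ is locally bounded. It is also Borel measurable, being continuous in $\xi$ and monotone in $s$ up to a linear term. Finally, $\Gamma(t_1,\pi_Nx)\leq g(x)$ on $\X_\rho$.

\vskip 2mm\noindent\textbf{Step II:} \emph{Mollification.}
Let $0<\eps<1$, and let $\chi$ be a smooth probability density with compact support in $(0,\eps(t_1-t_0))\times\{|\xi'|<\eps\}$. The function
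$$\widetilde\Phi(s,\xi)=\iint\Gamma\big(t_0+(1-\eps)(s-t_0)+s',\,\xi+\xi'\big)\chi(s',\xi')\d s'\d\xi'$$
is smooth near $I\times\R^{N+1}$, and $|\nabla_\xi\widetilde\Phi|\leq n(1+T)$. By Step I, for $x\in\X_\rho$,
\begin{equation}\label{ends}
\widetilde\Phi(t_0,x)\geq\Gamma(t_0,\pi_Nx)-C\eps,\qquad\widetilde\Phi(t_1,x)\leq g(x)+C\eps.
\end{equation}
Both bounds use only the one-sided estimate \eqref{time}, because the time argument stays inside $I$. Average \eqref{DP} against $\chi$, divide by $h$, and let $h\downarrow0$. We get
$$\frac{\partial_s\widetilde\Phi(s,\xi)}{1-\eps}+\nabla_\xi\widetilde\Phi(s,\xi)\cdot\big(G^N(y,u)-\vartheta\mathbf e_0\big)+\ell(y,u)+n|\xi-\pi_N\hat y|+n\eps\geq0.$$
Letting $\vartheta\to\infty$ shows that $\partial_e\widetilde\Phi\leq0$. Next take $\vartheta=0$ and $\xi=\pi_N\hat y$, and multiply by $1-\eps$. By \eqref{Gall} and \eqref{ell},
\begin{equation}\label{almost}
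\mathcal L^u\widetilde\Phi+\ell\geq\eps\big(\nabla_\xi\widetilde\Phi\cdot G^N+\ell\big)-n\eps\geq-C\eps(1+\mathcal E(y))\quad\text{on }I\times\W_\rho\times\U'.
\end{equation}

\vskip 2mm\noindent\textbf{Step III:} \emph{Polynomial approximation.}
Choose a polynomial $P$ within $\eps$ of $\widetilde\Phi$ in $C^1$ on a box containing $I\times\pi_N\X_\rho$. There $\partial_eP\leq\eps$. By \eqref{Gall}, $P$ satisfies \eqref{ends} and the final bound in \eqref{almost}, with a larger constant $C$. By \eqref{Theta}, $\Phi=P-(C+1)\eps\Theta$ satisfies \eqref{sub}. For small $\eps$, it also satisfies the required bound at $t_0$.
\end{proof}

\begin{proposition}\label{dual}
There are subsolutions $\Phi_n$ on $\X_\rho$ such that
$$\liminf_{n\to\infty}\Phi_n(t_0,x_n)\geq\mathcal J(x_0)\quad\text{whenever }x_n\to x_0\text{ in }\X_\rho.$$
\end{proposition}

\begin{proof}
Take $\Phi_n$ from Lemma \ref{smooth} with $N=n$ and $\delta=1/n$. It suffices to prove that $c:=\liminf\Gamma_{n,n}(t_0,\pi_nx_n)\geq\mathcal J(x_0)$, and we may assume $c<\infty$. Along a subsequence, choose auxiliary controls $(y_n,u_n,\vartheta_n,x_n')$ whose costs in \eqref{Gamma} tend to $c$. Since $\ell$ and $g$ are bounded below on the relevant sets, their paths satisfy
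$$\int_I|\xi_n-\pi_n\hat y_n|\d s+|\xi_n(t_1)-\pi_nx_n'|\leq C/n.$$
So Lemma \ref{compact} applies with $\theta_n(s)=\int_{t_0}^s\vartheta_n$. It yields a trajectory from $x_0$ with a $\U'$-valued control. By Remark \ref{semi} and the lower semicontinuity of $g$, its cost in \eqref{J} is at most $c$.
\end{proof}

\section{A necessary and sufficient verification theorem}\label{sec6}
\begin{theorem}\label{verif}
Let $t\in[0,T)$ and $z\in\H$.
\begin{enumerate}
\item[(i)] For every admissible pair $(Z,u)$ and every verification polynomial $\phi$ on $[t,T]$,
\begin{equation}\label{verineq}
\Upsilon(Z,u)-\phi(t,z)\geq\frac12\int_t^T\big\|u(s)-\sigma\big(\mathcal D\phi(s,Z(s))\big)\big\|^2\d s.
\end{equation}
\item[(ii)] $\mathcal V(t,z)$ is the supremum of $\phi(t,z)$ over all verification polynomials. Thus $(Z,u)$ is optimal if and only if there are verification polynomials with $\phi_n(t,z)\to\Upsilon(Z,u)$.
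\item[(iii)] If $\phi_n(t,z)\to\mathcal V(t,z)$, then $\sigma(\mathcal D\phi_n(\cdot,Z))\to u$ in $L^2(t,T;\H)$ for every optimal pair. There is a Borel map $\Sigma:[t,T]\times\H\to\U$, depending on $(t,z)$, such that all optimal pairs for $(t,z)$ satisfy $u(s)=\Sigma(s,Z(s))$ for almost every $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step I:} \emph{Proof of (i).}
Let $x=(E_Z,Z)$, which lies in some $\X_\rho$. By (V1) and (V3),
$$\Phi(T,x(T))\leq\phi(T,Z(T))\leq\tfrac12\|Z(T)\|^2.$$
Lemma \ref{chain} therefore gives $\Upsilon(Z,u)-\phi(t,z)\geq\int_t^T(\mathcal L^u\Phi+L)\d s$. Now apply \eqref{LF}, (V2) and \eqref{gap}.

\vskip 2mm\noindent\textbf{Step II:} \emph{Proof of (ii).}
By (i), the supremum is at most $\mathcal V(t,z)$. For the converse, put $A=2\Theta(t,\|z\|^2)$, $Q=\Theta/A$ and $\rho^2=2A$. Then $Q(t,\hat z)=\frac12$ and $\hat z\in\X_\rho$, while $Q\geq2$ outside $\X_\rho$.

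Apply Section \ref{sec5} with $I=[t,T]$, $(\U',\ell)=(\U,L)$ and $g(e,y)=\frac12\|y\|^2$, so that $\mathcal J(\hat z)=\mathcal V(t,z)$. Given $\delta>0$, Proposition \ref{dual} provides a subsolution $\Phi$ on $\X_\rho$ with $\Phi(t,\hat z)>\mathcal V(t,z)-\delta$. We claim that $\Phi-Q^k$ defines a verification polynomial for large $k$.

On $\X_\rho$, subtracting $Q^k$ preserves \eqref{sub}, by \eqref{Theta}. Outside $\X_\rho$, \eqref{Gall} and $\|y\|^2\leq e\leq AQ$ give constants $C$ and $m$ with
$$|\Phi|+|\partial_e\Phi|\leq CQ^m,\qquad|\mathcal L^u\Phi|\leq CQ^m(1+\mathcal E(y)).$$
On the other hand,
$$\partial_eQ^k\geq\frac kAQ^{k-1},\qquad-\mathcal L^uQ^k\geq\frac kAQ^{k-1}(1+\mathcal E(y)).$$
Since $Q\geq2$ there, for large $k$ we have $\Phi-Q^k\leq0$, $\partial_e(\Phi-Q^k)\leq0$ and $\mathcal L^u(\Phi-Q^k)\geq0$ outside $\X_\rho$. As $L,g\geq0$, the claim follows from \eqref{LF}. The value at $(t,z)$ has decreased by only $2^{-k}$, which proves (ii).

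\vskip 2mm\noindent\textbf{Step III:} \emph{Proof of (iii).}
The convergence follows from \eqref{verineq}. Choose $\phi_n$ with $\mathcal V(t,z)-\phi_n(t,z)\leq2^{-n}$. Define $\Sigma(s,y)=\lim_n\sigma(\mathcal D\phi_n(s,y))$ where this limit exists in $\H$, and let $\Sigma$ be a fixed element of $\U$ elsewhere. For any optimal pair, summing \eqref{verineq} over $n$ shows that $\sigma(\mathcal D\phi_n(s,Z(s)))\to u(s)$ for almost every $s$.
\end{proof}

\subsection{The number of modes in the well-posed case}
In the range of \cite{GM}, the compactness argument can be replaced by an estimate.

\begin{proposition}\label{rate}
Let $\mathcal O=\mathbb T^d$, $\alpha,\beta>0$ and $z\in\V$. If $d=3$, assume that $3<r\leq5$, or that $r=3$ and $2\beta\mu\geq1$. For every $N\geq1$, there is a verification polynomial in $N$ modes with
$$\mathcal V(t,z)-\phi(t,z)\leq C(1+\lambda_{N+1})^{-1/2},$$
where $C$ is independent of $N$.
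\end{proposition}

\begin{proof}
Put $\Lambda=1+\lambda_{N+1}$, and use the data of Step II above. That step adds no modes. By Lemma \ref{smooth}, it therefore suffices to prove
\begin{equation}\label{rate1}
\Gamma_{N,n}(t,\pi_N\hat z)\geq\mathcal V(t,z)-C\big(\Lambda^{-1}+C_N/n\big)^{1/2}
\end{equation}
and to take $n$ large. We need only consider auxiliary controls $(y,u,\vartheta,x')$, with $x'=(e',z')$, of cost at most $\mathcal V(t,z)$. For these, $\eta=|\xi-\pi_N\hat y|$ satisfies $\int_t^T\eta+|\xi(T)-\pi_Nx'|\leq C/n$.

Let $Z$ be the solution of \eqref{CBF} with control $u$. By \cite[Proposition 3.2]{GM}, taken from \cite{GM1}, it is bounded in $L^\infty(t,T;\V)\cap L^2(t,T;\D(\mathcal A))$, uniformly in $u$. By the Sobolev and Agmon inequalities, $Z'$ is then bounded in $L^2(t,T;\H)$; for $d=3$ we use $\|Z\|_{L^{10}}^5\leq C\|Z\|_{H^2}\|Z\|_\V^4$. Hence $Y=P_NZ$ satisfies
$$\|Z-Y\|_{C([t,T];\H)}+\|Z-Y\|_{L^2(t,T;\V)}+\|Z'-Y'\|_{L^2(t,T;\V^*)}\leq C\Lambda^{-1/2}.$$
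Since $\V\hookrightarrow L^{r+1}$, the map $\mathcal N:\V\to\V^*$ is Lipschitz on bounded sets. So the residual $\varrho=Y'+\mathcal N(Y)-u$ has norm at most $C\Lambda^{-1/2}$ in $L^2(t,T;\V^*)$. Also $\|Y'\|\leq C_N$ by \eqref{Gj}.

Define $\mathcal R=\xi^0-2\sum_{j=1}^N\xi^j(Y,w_j)+\|Y\|^2$. Then
$$\mathcal R(t)\leq C/\Lambda,\qquad\big|\mathcal R-\|y-Y\|^2\big|\leq C\eta,\qquad\mathcal R(T)\geq\|z'-Y(T)\|^2-C/n.$$
Differentiating, and using $\vartheta\geq0$, we find
\begin{align*}
\mathcal R'&\leq2\langle u-\mathcal N(y)-Y',y-Y\rangle+C_N\eta\\
&=-2\langle\mathcal N(y)-\mathcal N(Y)+\varrho,y-Y\rangle+C_N\eta\\
&\leq-\mu\|\nabla(y-Y)\|^2+C\mathcal R+C\|\varrho\|_{\V^*}^2+C_N\eta.
\end{align*}
The last line uses the monotonicity of $\mathfrak C$, the bound $\|\nabla Y\|\,\|y-Y\|_{L^4}^2$ for the convective term, and the Ladyzhenskaya and Young inequalities. Multiplying by $\exp(-C(s-t))$ and integrating, we arrive at
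$$\|z'-Z(T)\|^2+\int_t^T\|\nabla(y-Z)\|^2\d s\leq C\big(\Lambda^{-1}+C_N/n\big).$$
Since $\frac12\|a\|^2\geq\frac12\|b\|^2-\|b\|\,\|a-b\|$, the auxiliary cost is at least $\Upsilon(Z,u)-C(\Lambda^{-1}+C_N/n)^{1/2}$. This proves \eqref{rate1}.
\end{proof}

\section{Feedback synthesis without uniqueness}\label{sec7}
We now ask what a controller can guarantee when it cannot choose the solution.

\begin{definition}
(a) A \emph{sampled strategy} $K$ consists of a partition $t=s_0<\dots<s_J=T$ and of arbitrary rules which determine the control on $(s_k,s_{k+1})$ from $Z|_{[t,s_k]}$. Its \emph{guaranteed cost} $\mathcal G(K,z)$ is the supremum of $\Upsilon^+$ over the admissible pairs for $(t,z)$ that obey these rules.

(b) A \emph{polynomial feedback} is a sampled strategy given by a finite set $\U_0\subset\U$ and polynomials $p_{k,v}$ on $\R^{N+1}$, $v\in\U_0$. At time $s_k$, it reads
\begin{equation}\label{reading}
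\xi_k=\big(E_Z(s_k),(Z(s_k),w_1),\dots,(Z(s_k),w_N)\big),
\end{equation}
with $E_Z$ as in \eqref{EZ}. On $(s_k,s_{k+1})$, it applies a constant $v\in\U_0$ that minimizes $p_{k,v}(\xi_k)$. Ties are broken in a fixed order.

(c) A \emph{causal selection} for $(t,z)$ is a map $S$ on $\mathscr U$ such that every $(S[u],u)$ is admissible, and $S[u]=S[u']$ on $[t,s]$ whenever $u=u'$ almost everywhere on $[t,s]$. No measurability of $S$ is required. We put
$$\mathcal V^+(t,z)=\sup_S\inf_{u\in\mathscr U}\Upsilon^+(S[u],u).$$
\end{definition}

\begin{theorem}\label{synth}
Let $t\in[0,T)$, and let $\Upsilon^+$ be given by \eqref{costplus} with $\kappa\geq\max\{\frac12,\frac1{4\mu}\}$.
\begin{enumerate}
\item[(i)] For every $z\in\H$, causal selections exist, one of them attains $\mathcal V^+(t,z)$, and
$$\mathcal V^+(t,z)=\inf_{K\ \mathrm{sampled}}\mathcal G(K,z)=\inf_{K\ \mathrm{polynomial}}\mathcal G(K,z).$$
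The function $\mathcal V^+(t,\cdot)$ is upper semicontinuous on $\H$.
\item[(ii)] Let $\mathcal K\subset\H$ be compact, and let $h$ be continuous with $h>\mathcal V^+(t,\cdot)$ on $\mathcal K$. There are a polynomial feedback and $\delta>0$ with the following property. For every $z\in\mathcal K$, every admissible pair that obeys this feedback, with arbitrary errors of size at most $\delta$ in \eqref{reading}, satisfies
$$\Upsilon(Z,u)\leq\Upsilon^+(Z,u)\leq h(z).$$
\item[(iii)] For every $z\in\H$ and every continuous $\Sigma:[t,T]\times\H\to\U$, there is an admissible pair with $u=\Sigma(\cdot,Z)$ and $\Upsilon^+(Z,u)\geq\mathcal V^+(t,z)$.
\item[(iv)] We have $\mathcal V\leq\mathcal V^+$. Equality holds at $(t,z)$ if some optimal control has exactly one Leray--Hopf solution and this solution satisfies the energy equality.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step I:} \emph{Selections bound strategies from below.}
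Let $S$ be a causal selection and $K$ a sampled strategy. A control on $[t,s_k]$ determines $S[u]$ on $[t,s_k]$, and $K$ then determines the control on $(s_k,s_{k+1})$. By induction, some pair $(S[u],u)$ obeys $K$. Hence
\begin{equation}\label{easy}
\inf_{u\in\mathscr U}\Upsilon^+(S[u],u)\leq\mathcal G(K,z).
\end{equation}

\vskip 2mm\noindent\textbf{Step II:} \emph{Discrete dynamic programming.}
For $v\in\U$, $0<\tau\leq T$ and upper semicontinuous $W:\X\to\R$, let
$$\mathcal T^v_\tau W(x_0)=\max\Big\{\int_0^\tau L^+(Z,v)\d s+W(x(\tau))\Big\},$$
where the maximum is over the trajectories from $x_0$ with constant control $v$. This is $-\mathcal J$ in \eqref{J}, for $\ell=-L^+$ and $g=-W$. So the maximum is attained, and $\mathcal T_\tau^vW$ is upper semicontinuous. As the equation is autonomous, any interval of length $\tau$ may be used. The operators are monotone, and restriction and concatenation give $\mathcal T_{2\tau}^v=\mathcal T_\tau^v\mathcal T_\tau^v$.

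Choose nonempty finite sets $\U_1\subset\U_2\subset\cdots$ with union dense in $\U$. Put
$$\tau_m=2^{-m}(T-t),\qquad\mathcal T_m=\min_{v\in\U_m}\mathcal T^v_{\tau_m},\qquad W^*(e,y)=-\big(\kappa-\tfrac12\big)\|y\|^2.$$
The function $W^*$ is upper semicontinuous on $\X$. At level $m$, we write $s_k=t+k\tau_m$ and
$$W_k=\mathcal T_m^{\,2^m-k}W^*\quad(0\leq k\leq2^m),\qquad c_m(z)=\kappa\|z\|^2+W_0(\hat z).$$
Each $c_m$ is upper semicontinuous on $\H$. For $v\in\U_m$, we have $\mathcal T_{m+1}^2\leq(\mathcal T^v_{\tau_{m+1}})^2=\mathcal T^v_{\tau_m}$. Thus $\mathcal T_{m+1}^2\leq\mathcal T_m$, and $c_m$ decreases to a limit $c_\infty$.

\vskip 2mm\noindent\textbf{Step III:} \emph{A least favourable selection.}
Fix $z$. For $u\in\mathscr U$, define a step control $u_m$ as follows. On $(s_0,s_1)$, it is a fixed element of $\U_1$. On $(s_k,s_{k+1})$, $k\geq1$, it is the point of $\U_m$ nearest to the mean of $u$ over $(s_{k-1},s_k)$, with ties broken in a fixed order. The delayed means converge to $u$ in $L^2(t,T;\H)$, and $\operatorname{dist}(u(\cdot),\U_m)\to0$ boundedly. Hence $u_m\to u$ in $L^2(t,T;\H)$.

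For every $m$, $k$, $v\in\U_m$ and $x_0\in\X$, fix a trajectory on $[s_k,s_{k+1}]$ that attains $\mathcal T_{\tau_m}^vW_{k+1}(x_0)$. Starting from $\hat z$, concatenate these trajectories according to the values of $u_m$. This gives a trajectory $x$, whose velocity we call $S_m[u]$. On each step,
$$\int_{s_k}^{s_{k+1}}L^+(S_m[u],u_m)\d s+W_{k+1}(x(s_{k+1}))\geq W_k(x(s_k)).$$
Summing and using \eqref{costplus2}, we obtain
\begin{equation}\label{Sm}
\Upsilon^+(S_m[u],u_m)\geq c_m(z)\geq c_\infty(z).
\end{equation}
By construction, $S_m[u]$ on $[t,s]$ depends only on $u|_{[t,s]}$.

All these paths take values in one closed ball $B\subset\H$, which we equip with a metric for the weak topology. By Lemma \ref{compact}, they form a relatively compact subset of the metric space $C([t,T];B)$. Fix one free ultrafilter on $\mathbb N$, and let $S[u]$ be the limit of $S_m[u]$ along it. The same ultrafilter is used for all $u$, so $S$ inherits causality. For each fixed $u$, the path $S[u]$ is also the limit of a subsequence of $S_m[u]$. Lemma \ref{compact} then shows that $(S[u],u)$ is admissible. By Remark \ref{semi} and \eqref{Sm},
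\begin{equation}\label{worst}
\Upsilon^+(S[u],u)\geq c_\infty(z)\quad\text{for all }u\in\mathscr U.
\end{equation}

\vskip 2mm\noindent\textbf{Step IV:} \emph{Construction of the polynomial feedback.}
Fix $m$, a compact set $\mathcal K\subset\H$, and a continuous function $h>c_m$ on $\mathcal K$. We prove the conclusion of (ii) for this $h$.

By \eqref{apriori}, choose $\rho$ so that all trajectories from $\mathcal K_0=\{\hat z:z\in\mathcal K\}$ stay in $\X_\rho$. Put $\mathcal K_k=\X_\rho$ for $k\geq1$. Since $z\mapsto\hat z$ is a homeomorphism of $\mathcal K$ onto $\mathcal K_0$, the function $h_0(\hat z)=h(z)-\kappa\|z\|^2$ is continuous. Moreover, $h_0>W_0$ on $\mathcal K_0$.

Suppose that $k<2^m$ and that $h_k$ is continuous with $h_k>W_k$ on $\mathcal K_k$. For each $v\in\U_m$, apply Proposition \ref{dual} on $[s_k,s_{k+1}]$ with $(\U',\ell)=(\{v\},-L^+)$ and $g=-W_{k+1}$. Let $\Psi_n^v=-\Phi_n$. Then
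$$\limsup_{n\to\infty}\ \min_{v\in\U_m}\Psi_n^v(s_k,x_n)\leq\min_{v\in\U_m}\mathcal T^v_{\tau_m}W_{k+1}(x_0)=W_k(x_0)<h_k(x_0)$$
whenever $x_n\to x_0$ in $\mathcal K_k$. By compactness, there is an $n$ for which the polynomials $\Psi_{k,v}:=\Psi_n^v$ satisfy
\begin{equation}\label{strict}
\min_{v\in\U_m}\Psi_{k,v}(s_k,\cdot)<h_k\quad\text{on }\mathcal K_k.
\end{equation}
Set $h_{k+1}=\min_v\Psi_{k,v}(s_{k+1},\cdot)$. It is continuous, and $h_{k+1}>W_{k+1}$ on $\X_\rho$ by \eqref{sub}. This continues the induction up to $h_{2^m}>W^*$.

Take $\U_0=\U_m$ and $p_{k,v}=\Psi_{k,v}(s_k,\cdot)$, with $N$ the largest number of modes that occurs. The finitely many inequalities \eqref{strict} hold with a common margin $2\gamma>0$. Choose $\delta$ so that each $p_{k,v}$ changes by at most $\gamma$ when a point of $\pi_N\X_\rho$ is moved by at most $\delta$.

Let $(Z,u)$ start from $z\in\mathcal K$ and obey this feedback with errors at most $\delta$. Put $x=(E_Z,Z)$. The value $v_k$ selected at $s_k$ satisfies $\Psi_{k,v_k}(s_k,x(s_k))\leq h_k(x(s_k))$. Lemma \ref{chain} and \eqref{sub}, applied to $-\Psi_{k,v_k}$, give
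\begin{align*}
\int_{s_k}^{s_{k+1}}L^+(Z,v_k)\d s&\leq\Psi_{k,v_k}(s_k,x(s_k))-\Psi_{k,v_k}(s_{k+1},x(s_{k+1}))\\
&\leq h_k(x(s_k))-h_{k+1}(x(s_{k+1})).
\end{align*}
Summing, and using $h_{2^m}>W^*$ and \eqref{costplus2}, we obtain $\Upsilon^+(Z,u)\leq h(z)$.

\vskip 2mm\noindent\textbf{Step V:} \emph{Proof of (i) and (ii).}
Combine \eqref{easy}, Step IV with $\mathcal K=\{z\}$, and \eqref{worst}. For the selection $S$ of Step III,
\begin{align*}
\mathcal V^+(t,z)&\leq\inf_{K\ \mathrm{sampled}}\mathcal G(K,z)\leq\inf_{K\ \mathrm{polynomial}}\mathcal G(K,z)\\
&\leq c_\infty(z)\leq\inf_{u\in\mathscr U}\Upsilon^+(S[u],u)\leq\mathcal V^+(t,z).
\end{align*}
So all these quantities are equal. In particular, $\mathcal V^+(t,\cdot)=\inf_mc_m$ is upper semicontinuous, and (i) follows. In the situation of (ii), the relatively open sets $\{z\in\mathcal K:c_m(z)<h(z)\}$ increase and cover $\mathcal K$. One of them equals $\mathcal K$, and Step IV applies.

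\vskip 2mm\noindent\textbf{Step VI:} \emph{Proof of (iii) and (iv).}
The rule $u(s)=\Sigma(s,Z(\max\{t,s-\tau_m\}))$ is a sampled strategy. By Steps I, III and V, it is obeyed by an admissible pair $(Z^m,u^m)$ with $\Upsilon^+(Z^m,u^m)\geq\mathcal V^+(t,z)$. By Lemma \ref{compact}, a subsequence of $Z^m$ converges in $L^2(t,T;\H)$ to a Leray--Hopf solution $Z$. The delayed paths converge to $Z$ in the same space. Since $\Sigma$ is continuous and bounded, $u^m\to\Sigma(\cdot,Z)$ in $L^2(t,T;\H)$. Remark \ref{semi} gives (iii).

Since $\Upsilon\leq\Upsilon^+$, we have $\mathcal V\leq\mathcal V^+$. If an optimal control $\tilde u$ has the property in (iv), then every causal selection satisfies $\Upsilon^+(S[\tilde u],\tilde u)=\mathcal V(t,z)$. This proves equality.
\end{proof}

\begin{remark}
In the well-posed case, the hypothesis of (iv) holds for all data. Then $\mathcal V(t,\cdot)=\mathcal V^+(t,\cdot)$ is both lower and upper semicontinuous, and we may take $h=\mathcal V(t,\cdot)+\eps$ in (ii). A single polynomial feedback is thus $\eps$-optimal for the original cost \eqref{cost} on any prescribed ball of $\V$.

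For the 3D NSE, the hypothesis of (iv) holds at $(t,z)$ if one optimal velocity lies in $L^8(t,T;L^4)$, by weak--strong uniqueness \cite[Chapter III]{Te}. In that case, for every $\eps>0$ there is a polynomial feedback all of whose closed-loop Leray--Hopf solutions, singular or not, have cost at most $\mathcal V(t,z)+\eps$.
\end{remark}

\end{document}
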